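# Precise Value of Nonlinearity in Gaussian Denoising: Three Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a denoiser for $x+z$ from $n$ clean samples of $x\sim\mathcal N(0,\Sigma)$, where $\Sigma\in\mathbb R^{d\times d}$ is unknown and $z$ is Gaussian noise. The Wiener filter is linear, but the best *learned* denoiser generally is not, because its input carries information about $\Sigma$. We determine what this nonlinearity is worth. Take any learned denoiser and average its Jacobian over the unit-norm combinations of three additional noisy samples. We prove that the resulting matrix, used as a linear denoiser, has expected generalization error no larger than the original, for every $\Sigma$, $n$ and $d$. Two additional samples do not suffice, even if they are clean. For generative modelling under Kullback–Leibler loss the corresponding number is exactly two: every model trained on $n$ samples is matched, for all $\Sigma$ at once, by a Gaussian fitted to $n+2$ samples. This proof uses Yau's solution of the Calabi conjecture. As an application, when the eigenvectors of the whitened covariance are uniformly random, we find the smallest error attainable by any denoiser and by any generative model in the proportional regime $n/d\to\kappa$, for every $\kappa>0$.

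## 1. Introduction and Related Works

Learned denoisers are the basic component of diffusion models, and much of their precise theory concerns linear denoisers on Gaussian data. Ghane, Akhtiamov and Hassibi (2026) compute the error of least squares with injected noise when $n/d\to\kappa>1$. They ask how that noise should be chosen, and whether the empirical Wiener filter can be beaten. Merger and Goldt (2025) and Wang, Zavatone-Veth and Pehlevan (2026) analyze linear diffusion models built from the sample covariance.

These works evaluate particular linear procedures. They leave open how well *any* procedure can do, and how much is lost by insisting on linearity. The usual justification, that the Wiener filter is linear, applies only when $\Sigma$ is known. Under a prior on $\Sigma$, the law of the next sample given the training set is a mixture of Gaussians, and its optimal denoiser is nonlinear.

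The same issue is classical in density estimation, where non-Gaussian predictive densities improve on fitted Gaussians (Aitchison, 1975). Komaki (1996) quantifies such improvements in fixed dimension as $n\to\infty$. For an unknown mean and known covariance, Brown, George and Xu (2008) relate prediction to estimation at nearby noise levels. For covariance mixtures, Eskenazis and Gavalakis (2023) bound the Fisher information by $\mathbb E\,\Sigma^{-1}$. In our language, this compares a nonlinear rule with a linear rule that has infinitely many samples.

We measure the gap in additional samples, in the spirit of the deficiency of Hodges and Lehmann (1970) and the extra-bidder theorem of Bulow and Klemperer (1996). To our knowledge, no bound valid for all dimensions, sample sizes and covariance classes was known for either problem. We find the optimal constant for both.

Our denoising proof combines the classical Gaussian covariance representation (Houdré and Pérez-Abreu, 1995; see also Bobkov and Duggal, 2025) with Archimedes' hat-box theorem. Our generative proof solves a complex Monge–Ampère equation weighted by a moment map, of the kind studied by Berman and Witt Nyström (2014). We obtain the equation from Yau (1978) by symmetry reduction, a standard device in Kähler geometry. The real Monge–Ampère equation was connected to Gaussian integration by parts by Fathi (2019).

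The application to the proportional regime uses the shrinkage formula of Ledoit and Péché (2011) and sample splitting as in Lam (2016). The new point there is that no nonlinear method can do better.

## 2. Problem Setting and Preliminaries

Let $X=(x_1,\dots,x_n)$ be i.i.d. samples from $\mathcal N(0,\Sigma)$. Let $y=x+z$, where $x\sim\mathcal N(0,\Sigma)$ and $z\sim\mathcal N(0,\Sigma_z)$ are independent of each other and of $X$. Throughout, $\Sigma$ and $\Sigma_z$ are positive definite, and $\Sigma_z$ is known.

A *denoising rule* is a measurable map $(X,y)\mapsto D_X(y)\in\mathbb R^d$. Its generalization error, averaged over the training set, is
$$\mathcal E_\Sigma(D)=\mathbb E\|D_X(y)-x\|^2 .$$
The rule is *linear* if $D_X(y)=W(X)y$. For a fixed matrix $W$,
$$\mathcal E_\Sigma(W)=\operatorname{Tr}\big[(I-W)\Sigma(I-W)^T\big]+\operatorname{Tr}\big[W\Sigma_zW^T\big].\tag{1}$$
This is minimized by the Wiener filter $W_\Sigma=\Sigma(\Sigma+\Sigma_z)^{-1}$, whose error is $\mathcal E_{\rm Wiener}(\Sigma)=\operatorname{Tr}(\Sigma^{-1}+\Sigma_z^{-1})^{-1}$.

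A *generative rule* is a jointly measurable family of probability densities $q_X$ on $\mathbb R^d$, such as the output density of a diffusion model trained on $X$. Its loss is
$$\mathcal K_\Sigma(q)=\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,q_X\big).$$
The rule is *Gaussian* if $q_X=\mathcal N(0,\hat\Sigma(X))$. Both losses are convex, so any internal randomness of $D$ or $q$ can be averaged out at no cost.

Priors on $\Sigma$ are assumed to have $\mathbb E\operatorname{Tr}\Sigma$ and $\mathbb E|\log\det\Sigma|$ finite. Write
$$\Xi_m=\mathbb E[\Sigma\mid x_1,\dots,x_m].$$
Since (1) is affine in $\Sigma$, the best linear rule on $m$ samples is the Wiener filter of $\Xi_m$. Its average error is $\mathbb E\,\mathcal E_{\rm Wiener}(\Xi_m)$. Likewise, the best Gaussian rule is $\mathcal N(0,\Xi_m)$, with average loss $\frac12\mathbb E\log\det(\Xi_m\Sigma^{-1})$.

Theorems 1–3 answer the following question.

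> How many additional samples does a linear rule need in order to match an arbitrary denoising rule for every $\Sigma$? How many does a Gaussian rule need in order to match an arbitrary generative rule?

Theorem 5 then answers a second one.

> What is the smallest error attainable by any rule in the proportional regime, and can training with injected noise attain it?

Only the second question requires further assumptions.

**Assumptions 1.**

1. $n/d\to\kappa\in(0,\infty)$.
2. $\Sigma=\Sigma_z^{1/2}A\Sigma_z^{1/2}$, where $A=O\Lambda O^T$ and $O$ is Haar distributed on the orthogonal group.
3. $\Lambda$ is diagonal with entries in a fixed interval $[a,b]\subset(0,\infty)$, and its empirical spectral distribution converges to $H$.

We recall the facts we need from Ledoit and Péché (2011, Section 1 and Theorem 1.4 of the arXiv version). Let $(s_i,v_i)$ be the eigenpairs of the second-moment matrix $S$ of $m$ samples from $\mathcal N(0,A)$, with $m/d\to\kappa$. The empirical law of the $s_i$ converges almost surely to a law $F$ with no atoms in $(0,\infty)$. Its Stieltjes transform solves
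$$g(\zeta)=\int\frac{dH(t)}{t\,(1-\kappa^{-1}-\kappa^{-1}\zeta g(\zeta))-\zeta}.$$
Put $\alpha_i=v_i^TAv_i\in[a,b]$. For every $s>0$, almost surely,
$$\frac1d\sum_i\alpha_i\mathbf 1\{s_i\le s\}\to\int_{[0,s]}\delta\,dF\tag{2}$$
for a deterministic function $\delta$ with values in $[a,b]$. The limit has this form for every $\kappa$ because $a\le\alpha_i\le b$. For $\kappa\ne1$ and $s>0$,
$$\delta(s)=\frac{s}{|1-\kappa^{-1}-\kappa^{-1}s\,g(s+i0)|^2}.$$
For $\kappa<1$, $\delta(0)=\kappa\theta/(1-\kappa)$, where $\theta>0$ solves $\int\frac{t}{t+\theta}\,dH(t)=\kappa$.

**Main Contributions:**

- Theorem 1 turns any denoising rule into an equally good linear rule by using three additional noisy samples.
- Theorem 2 turns any generative rule into an equally good Gaussian rule by using two additional samples.
- Theorem 3 shows that neither number can be lowered, in any dimension.
- Theorem 5 gives the optimal errors over all rules in the proportional regime, together with an estimator attaining them.

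## 3. Main Results

We begin with the non-asymptotic results. Below, $du$ is the uniform probability measure on the unit sphere $\mathbb S^2\subset\mathbb R^3$.

**Theorem 1.** *Let $D$ be any denoising rule on $n\ge0$ samples. Let the columns of $Y\in\mathbb R^{d\times3}$ be three further independent copies of $y$. There is a measurable matrix $W(X,Y)$, not depending on $\Sigma$, such that for every $\Sigma$ with $\mathcal E_\Sigma(D)<\infty$,*
$$\mathcal E_\Sigma(W)=\mathcal E_\Sigma(D)-\mathbb E\Big\|\frac{D_X(y)+D_X(-y)}2\Big\|^2\le\mathcal E_\Sigma(D).\tag{3}$$
*If each $D_X$ is Lipschitz, one may take*
$$W(X,Y)=\int_{\mathbb S^2}\nabla D_X(Yu)\,du.\tag{4}$$

The matrix $Y$ can be produced by injecting noise into three clean samples, so $W$ gives a linear rule on $n+3$ samples. If $D_X$ is odd, the two errors are exactly equal. The proof applies unchanged to any linear inverse problem $y=Mx+z$.

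The construction is also computable. If $D_X$ is $L$-Lipschitz, replacing (4) by an average over $k$ independent uniform directions adds a variance of at most $L^2\operatorname{Tr}(\Sigma+\Sigma_z)/k$.

**Theorem 2.** *For every generative rule $q$ on $n\ge0$ samples, there is a Gaussian rule $\hat q$ on $n+2$ samples such that*
$$\mathcal K_\Sigma(\hat q)\le\mathcal K_\Sigma(q)\qquad\text{for every }\Sigma.$$

**Theorem 3.** *Fix any $n\ge1$, $d\ge1$ and $\Sigma_z$.*

1. *There is a prior under which some denoising rule on $n$ samples has strictly smaller average error than every linear rule on $n+2$ clean samples.*
2. *There is a prior under which some generative rule on $n$ samples has strictly smaller average loss than every Gaussian rule on $n+1$ samples.*

Theorems 1 and 2 hold for all $\Sigma$ simultaneously, so they survive any structural restriction on $\Sigma$, such as sparsity, stationarity or a graphical model.

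**Corollary 4.** *Fix a set of covariances and consider worst-case risk, or fix a prior and consider average risk. Let $\mathcal E^*(n)$, $\mathcal E^{\rm lin}(n)$, $\mathcal K^*(n)$ and $\mathcal K^{\rm Gauss}(n)$ be the optimal risks of the four classes of rules. Then*
$$\mathcal E^{\rm lin}(n+3)\le\mathcal E^*(n)\le\mathcal E^{\rm lin}(n),\qquad \mathcal K^{\rm Gauss}(n+2)\le\mathcal K^*(n)\le\mathcal K^{\rm Gauss}(n).$$
*In particular, $\sum_{n\ge0}\big(\mathcal E^{\rm lin}(n)-\mathcal E^*(n)\big)\le3\operatorname{Tr}\Sigma_z$.*

The last bound follows by telescoping, since $W=I$ has error $\operatorname{Tr}\Sigma_z$.

For the proportional regime, define an estimator as follows. Whiten the samples by $\tilde x_j=\Sigma_z^{-1/2}x_j$, and let $(s_i,v_i)$ be the eigenpairs of the second-moment matrix $S$ of the first $n-1$ of them. Put
$$B=2b(1+\kappa^{-1/2})^2,\qquad L_d=\lfloor\tfrac12\log_2d\rfloor.$$
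Divide $[0,B]$ into $2^{L_d}$ equal cells, and treat $(B,\infty)$ as one more cell. Let $\hat\xi_i$ be the average of $(v_j^T\tilde x_n)^2$ over those $j$ for which $s_j$ lies in the same cell as $s_i$, clipped to $[a,b]$. Set
$$\hat\Sigma=\Sigma_z^{1/2}\Big(\sum_i\hat\xi_iv_iv_i^T\Big)\Sigma_z^{1/2}.\tag{5}$$

**Theorem 5.** *Under Assumptions 1,*
$$\inf_D\frac{\mathbb E_O\,\mathcal E_\Sigma(D)}{\operatorname{Tr}\Sigma_z}\to\int\frac{\delta}{1+\delta}\,dF,\qquad \inf_q\frac{\mathbb E_O\,\mathcal K_\Sigma(q)}d\to\frac12\Big(\int\log\delta\,dF-\int\log t\,dH(t)\Big).$$
*The infima range over all rules on $n$ samples, including rules that know $\Lambda$. The limits are attained by the Wiener filter of (5) and by $\mathcal N(0,\hat\Sigma)$, neither of which uses $\Lambda$.*

**Remark 6.** Theorem 5 bears on both questions of Ghane, Akhtiamov and Hassibi. We work in whitened coordinates.

First, the empirical Wiener filter is never asymptotically optimal. By (1) and (2), its normalized error tends to $\int(\delta+s^2)(1+s)^{-2}\,dF$. This exceeds the optimum by
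$$\int\frac{(s-\delta)^2}{(1+s)^2(1+\delta)}\,dF.$$
The gap is positive. Indeed, $\int s^2dF=\int t^2dH+\kappa^{-1}(\int t\,dH)^2$, whereas $\sum_i\alpha_i^2\le\operatorname{Tr}A^2$ and (12) below give $\int\delta^2dF\le\int t^2dH$.

Second, suppose $\kappa>1$ and average the least-squares objective over injected noise $\mathcal N(0,\Sigma_1)$, instead of drawing that noise once. The minimizer is $S(S+\Sigma_1)^{-1}$. For
$$\Sigma_1=\sum_i\frac{s_i}{\hat\xi_i}\,v_iv_i^T,$$
this is the Wiener filter of (5). So noise injection with this data-dependent covariance is asymptotically optimal among all denoising methods.

## 4. Proof Technique and Sketches

Theorem 1 rests on an isometry whose definition does not involve the covariance. For a Lipschitz map $f$, write
$$Tf(Y)=\int_{\mathbb S^2}\nabla f(Yu)\,du,\qquad f_{\rm odd}(y)=\frac{f(y)-f(-y)}2.$$

**Lemma 7.** *Let $y$ and the three columns of $Y$ be i.i.d. $\mathcal N(0,C)$, with $C\succ0$. For every Lipschitz $f$,*
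$$\mathbb E\,Tf(Y)=\mathbb E\nabla f(y),\qquad\mathbb E\|Tf(Y)\,y\|^2=\mathbb E\|f_{\rm odd}(y)\|^2.$$

*Proof.* The first identity holds because $Yu$ has the law of $y$ for every unit vector $u$.

For the second, treat the coordinates of $f$ separately and replace $f$ by $f(C^{1/2}\,\cdot)$. We may then assume that $f$ is scalar and $C=I$. Expand $f=\sum_{j\ge0}f_j$ into Hermite components. The gradient $\nabla f_j$ has pure Hermite degree $j-1$, and $\mathbb E\|\nabla f_j\|^2=j\,\mathbb Ef_j^2$. These numbers are summable because $\nabla f$ is bounded.

The standard Gaussian vectors $Yu$ and $Yu'$ have cross-covariance $\langle u,u'\rangle I$. Mehler's formula therefore gives
$$\mathbb E\big(Tf(Y)y\big)^2=\iint\mathbb E\langle\nabla f(Yu),\nabla f(Yu')\rangle\,du\,du'=\sum_{j\ge1}\mathbb Ef_j^2\iint j\langle u,u'\rangle^{j-1}du\,du'.$$
By Archimedes' theorem, $\langle u,u'\rangle$ is uniform on $[-1,1]$. The last double integral is thus $1$ for odd $j$ and $0$ for even $j$. The sum equals $\mathbb Ef_{\rm odd}^2$. ∎

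**Proof of Theorem 1 for Lipschitz rules.** The residual $x-W_\Sigma y$ is centered and independent of $(X,Y,y)$. So the error of any rule is $\mathcal E_{\rm Wiener}(\Sigma)$ plus the mean squared distance from its output to $W_\Sigma y$.

Condition on $X$ and put $f(y)=D_X(y)-W_\Sigma y$. Then $Tf=W-W_\Sigma$, and Lemma 7 yields
$$\mathcal E_\Sigma(W)=\mathcal E_{\rm Wiener}(\Sigma)+\mathbb E\|f_{\rm odd}\|^2,\qquad\mathcal E_\Sigma(D)=\mathcal E_{\rm Wiener}(\Sigma)+\mathbb E\|f\|^2.$$
The odd and even parts of $f$ are orthogonal, and the even part of $f$ is that of $D_X$. This proves (3). Appendix A treats measurable rules. ∎

Theorem 2 uses the following result, in which the uniqueness is due to Calabi.

**Calabi–Yau theorem** (Yau, 1978). *Let $(\mathcal M,\omega)$ be a compact connected Kähler manifold of complex dimension $k$. Let $G$ be a smooth real function with $\int e^G\omega^k=\int\omega^k$. Then there is a smooth real function $\varphi$, unique up to an additive constant, such that*
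$$\omega+i\partial\bar\partial\varphi>0,\qquad(\omega+i\partial\bar\partial\varphi)^k=e^G\omega^k.$$

**Sketch of the proof of Theorem 2.** Combine the two additional samples into $w=(x_{n+1}+ix_{n+2})/\sqrt2\in\mathbb C^d$. Estimate the precision matrix by the complex Hessian $P(w)=(\partial_j\bar\partial_k\psi(w))_{jk}$ of a potential $\psi$. Gaussian integration by parts gives $\mathbb E\operatorname{Tr}(\Sigma P)=\mathbb E\mu(w)$, where $\mu$ is half the radial derivative of $\psi$.

The expected Gaussian log-loss is then $\mathbb E[\mu-\log\det P]+d\log\pi$, whose integrand no longer contains $\Sigma$. It equals the log-loss of a given density $r$ for every $\Sigma$ as soon as
$$\pi^{-d}e^{-\mu}\det P=r.$$
Appendix B solves an approximate version of this equation on $\mathbb{CP}^{d+N}$ and lets $N\to\infty$.

## 5. Examples

Lemma 7 can be checked by hand in simple cases, with $C=I$. For $d=1$ and odd $f$,
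$$Tf(Y)=\frac12\int_{-1}^1f'(\rho t)\,dt=\frac{f(\rho)}\rho,\qquad\rho=\|Y\|.\tag{6}$$
For $f(y)=y^3$, this gives $\mathbb E(Tf)^2=\mathbb E(\chi_3^2)^2=15=\mathbb Ey^6$. For $d=3$ and $f(y)=y_1y_2y_3$, each entry of $Tf$ is one third of the inner product of two rows of $Y$. Hence $\mathbb E\|Tf\|^2=3\cdot\frac39=1=\mathbb Ef^2$.

To illustrate Theorem 2, take $d=n=1$. The Cauchy density with scale $|x_1|$ has loss $0.477$, whatever the variance. The two-sample Gaussian rule $\mathcal N(0,c(x_1^2+x_2^2))$ has infinite loss for every $c>0$. The three-sample rule $\mathcal N(0,x_1^2+x_2^2+x_3^2)$ has loss $\frac12\mathbb E\log\chi_3^2\approx0.365$.

## 6. Conclusion and Future Directions

On centered Gaussian data, an arbitrary architecture can save at most three samples over a linear denoiser, and at most two over a Gaussian generative model. Both bounds are attained. Lower bounds for linear rules therefore transfer to all rules, which determines the optimal learning curves in the proportional regime.

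The comparisons concern expected loss, and the rule in Theorem 2 comes from an existence theorem. An efficient version of that rule would be of interest. So would the sharp constants when the mean is also unknown, and analogues for piecewise linear rules on Gaussian mixtures.

## Appendix A. End of the Proof of Theorem 1

Let $\mathcal S$ be the set of $\Sigma$ with $\mathcal E_\Sigma(D)<\infty$. Equivalently, $\Sigma\in\mathcal S$ when $D$ is square integrable under the law of $(X,y)$. We may assume that $\mathcal S$ is nonempty.

Choose a smooth compactly supported function $D^{(k)}$ of $(X,y)$ within $1/k$, in Lebesgue $L^2$, of
$$D\cdot\mathbf 1\{\|(X,y)\|\le k,\ \|D\|\le k\}.$$
The law of $(X,y)$ has a bounded density. Together with dominated convergence, this shows that $D^{(k)}\to D$ in mean square for every $\Sigma\in\mathcal S$.

Define $W^{(k)}$ from $D^{(k)}$ by (4). Lemma 7 gives
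$$\mathbb E\big\|(W^{(k)}-W^{(l)})(\Sigma+\Sigma_z)^{1/2}\big\|_F^2\le\mathbb E\|D^{(k)}-D^{(l)}\|^2.$$
So $W^{(k)}$ converges in mean square for every $\Sigma\in\mathcal S$. The laws of $(X,Y)$ for different $\Sigma$ are mutually absolutely continuous, so a limit in probability under one is a limit in probability under all. A single measurable $W$ therefore serves for every $\Sigma\in\mathcal S$. Identity (3) holds for each $D^{(k)}$ and passes to the limit. ∎

## Appendix B. Proof of Theorem 2

### B.1. Reduction to a complex problem

The vector $w=(x_{n+1}+ix_{n+2})/\sqrt2$ has density
$$p_\Sigma(w)=\frac{e^{-w^*\Sigma^{-1}w}}{\pi^d\det\Sigma},\qquad-\mathbb E\log p_\Sigma(w)=d\log\pi+\log\det\Sigma+d.\tag{7}$$
Call a function on $\mathbb C^d$ *circular* if it is invariant under $w\mapsto e^{i\theta}w$. The density $p_\Sigma$ is circular.

Consider the density that $w$ would have if $x_{n+1},x_{n+2}$ were drawn independently from $q_X$. Let $r_X$ be its average over the rotations $w\mapsto e^{i\theta}w$. Then $r_X$ is circular, and additivity and convexity of KL give
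$$\mathbb E\,\mathrm{KL}(p_\Sigma\|r_X)\le2\,\mathcal K_\Sigma(q).$$

For Hermitian $P\succeq0$, define
$$\ell_\Sigma(P)=\operatorname{Tr}(\Sigma P)-\log\det(\Sigma P)-d\in[0,\infty].$$
This function is convex and lower semicontinuous. For real $P\succ0$ it equals $2\,\mathrm{KL}(\mathcal N(0,\Sigma)\|\mathcal N(0,P^{-1}))$. Since $\Sigma$ is real, $\ell_\Sigma(\bar P)=\ell_\Sigma(P)$, and hence $\ell_\Sigma(\operatorname{Re}P)\le\ell_\Sigma(P)$.

It therefore suffices to find a measurable Hermitian $P(X,w)\succ0$ with
$$\mathbb E\,\ell_\Sigma(P)\le\mathbb E\,\mathrm{KL}(p_\Sigma\|r_X)\qquad\text{for all }\Sigma.\tag{8}$$
We can then take $\hat q=\mathcal N(0,(\operatorname{Re}P)^{-1})$.

### B.2. Smooth densities

For an integer $N\ge2$, define the probability density
$$\nu_N(w)=c_N(1+\|w\|^2)^{-(N+d+1)},\qquad c_N=\frac{(N+d)!}{\pi^dN!}.$$

**Lemma 8.** *Let $r$ be a smooth positive circular probability density such that $r/\nu_N$ is constant outside a compact set. There is a continuous Hermitian $P(w)\succ0$ such that, for every $\Sigma$,*
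$$\mathbb E\,\ell_\Sigma(P(w))\le\mathrm{KL}(p_\Sigma\|r)+\frac{d(d+1)}{2N}.$$

*Proof.* **Step 1: lifting to projective space.** Write points of $\mathcal M=\mathbb{CP}^{d+N}$ as $[w:\eta]$, with $w\in\mathbb C^d$ and $\eta\in\mathbb C^{N+1}$. Let $\omega=i\partial\bar\partial\log(\|w\|^2+\|\eta\|^2)$ be the Fubini–Study form. For $\eta\ne0$ put
$$G([w:\eta])=\log\frac r{\nu_N}\Big(\frac w{\|\eta\|}\Big).$$
This is well defined because $r$ is circular. It is constant near $\{\eta=0\}$, so it extends smoothly to $\mathcal M$.

The normalized volume on $\mathcal M$ is the law of $[w':\eta]$ for a standard complex Gaussian vector $(w',\eta)$. Here $\|\eta\|^2$ has law $\mathrm{Gamma}(N+1)$, so $w'/\|\eta\|$ has density
$$\int_0^\infty\frac{t^d e^{-t\|w\|^2}}{\pi^d}\,\frac{t^Ne^{-t}}{N!}\,dt=\nu_N(w).$$
The mean of $e^G$ over $\mathcal M$ is therefore $\int r=1$.

Let $\varphi$ be the Calabi–Yau solution, normalized by $\max\varphi=0$. The group $U(N+1)$ acts on $\eta$ and preserves both $\omega$ and $G$. By uniqueness, it preserves $\varphi$.

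**Step 2: the reduced equation.** Let $e=(1,0,\dots,0)\in\mathbb C^{N+1}$, and define
$$\psi(w)=\log(1+\|w\|^2)+\varphi([w:e]),\qquad\mu(w)=\frac12\frac d{dt}\psi(tw)\Big|_{t=1}.$$
Write $\operatorname{Hess}\psi=(\partial_j\bar\partial_k\psi)_{jk}$. Consider the chart $\eta=(1,\zeta)$ with $\zeta\in\mathbb C^N$. By the invariance of $\varphi$, the form $\omega+i\partial\bar\partial\varphi$ has potential
$$\log(1+\|\zeta\|^2)+\psi\Big(\frac w{\sqrt{1+\|\zeta\|^2}}\Big)=\psi(w)+(1-\mu(w))\|\zeta\|^2+O(\|\zeta\|^4).$$
This is a smooth function of $(w,\|\zeta\|^2)$. Its complex Hessian at $\zeta=0$ is thus block diagonal, with blocks $\operatorname{Hess}\psi$ and $(1-\mu)I_N$. Positivity of the form gives $\operatorname{Hess}\psi\succ0$ and $\mu<1$.

At $\zeta=0$, the Fubini–Study potential has Hessian determinant $(1+\|w\|^2)^{-(N+d+1)}$. The Calabi–Yau equation therefore reads
$$c_N\,(1-\mu)^N\det\operatorname{Hess}\psi=r.\tag{9}$$

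**Step 3: the loss.** The function $\varphi$ lifts to a smooth function on $\mathbb C^{d+N+1}\setminus\{0\}$ that is homogeneous of degree zero. Since $\|(w,e)\|\ge1$, the first and second derivatives of $\psi$ are bounded.

The real and imaginary parts $w_R,w_I$ of $w$ are independent $\mathcal N(0,\Sigma/2)$ vectors. Gaussian integration by parts gives
$$\mathbb E\mu(w)=\tfrac14\,\mathbb E\operatorname{Tr}\big[\Sigma(\nabla^2_{w_R}+\nabla^2_{w_I})\psi\big]=\mathbb E\operatorname{Tr}[\Sigma\operatorname{Hess}\psi].\tag{10}$$
The last step uses that the imaginary part of $\operatorname{Hess}\psi$ is antisymmetric.

Take $P=N\operatorname{Hess}\psi$. From (9) and $\log(1-\mu)\le-\mu$,
$$-\log\det P\le-\log r+\log(c_N/N^d)-N\mu.$$
By (10), the expectation of the last term cancels $\mathbb E\operatorname{Tr}(\Sigma P)$. Using (7), we obtain
$$\mathbb E\,\ell_\Sigma(P)\le\mathrm{KL}(p_\Sigma\|r)+\log\frac{\pi^dc_N}{N^d}=\mathrm{KL}(p_\Sigma\|r)+\sum_{j=1}^d\log\Big(1+\frac jN\Big).$$
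The sum is at most $d(d+1)/(2N)$. ∎

### B.3. Passing to the limit

**Lemma 9.** *Let $P_k(X,w)\succ0$ be measurable and Hermitian. There is a measurable Hermitian $P(X,w)\succ0$ such that*
$$\mathbb E\,\ell_\Sigma(P)\le\limsup_k\mathbb E\,\ell_\Sigma(P_k)\qquad\text{for every }\Sigma.$$

*Proof.* If the right side is always infinite, take $P=I$. Otherwise it is finite at some $\Sigma_0$. Since
$$\ell_{\Sigma_0}(P_k)\ge\tfrac12\operatorname{Tr}(\Sigma_0P_k)-d\log2,$$
a tail of the sequence is bounded in $L^1$ under $\Sigma_0$.

The theorem of Komlós (1967) states that an $L^1$-bounded sequence has a subsequence whose Cesàro means, and those of every further subsequence, converge almost surely to an integrable limit. Apply it entry by entry, relabel the subsequence, and call the limit $P$. Then also
$$\frac1J\sum_{k=J+1}^{2J}P_k\to P\quad\text{almost surely.}$$
This convergence holds under every $\Sigma$, because the laws of $(X,w)$ have the same null sets. Lower semicontinuity, Fatou's lemma and convexity now give the inequality. Finiteness at $\Sigma_0$ forces $P\succ0$ almost everywhere, and we set $P=I$ on the exceptional set. ∎

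**End of the proof of Theorem 2.** Choose smooth compactly supported circular densities $\rho_1,\rho_2,\dots$ that are $L^1$-dense among circular densities. Let $j_k(X)$ be the first index $j$ with $\|\rho_j-r_X\|_1\le2^{-k}$. This index is measurable in $X$. The errors are summable, so $\rho_{j_k(X)}\to r_X$ almost everywhere for each $X$.

Fix $N$, and apply Lemma 8 to each of the countably many densities
$$r^{(k)}_X=(1-1/N)\,\rho_{j_k(X)}+\nu_N/N.$$
We obtain measurable matrices $P_{N,k}(X,w)$ with
$$\mathbb E\,\ell_\Sigma(P_{N,k})\le\mathbb E\log\frac{p_\Sigma(w)}{r_X^{(k)}(w)}+\frac{d(d+1)}{2N}.$$
The logarithm is bounded above by the integrable function $\log(Np_\Sigma/\nu_N)$. The reverse Fatou lemma and Lemma 9, applied as $k\to\infty$, give $P_N$ such that for all $\Sigma$,
$$\mathbb E\,\ell_\Sigma(P_N)\le\mathbb E\,\mathrm{KL}(p_\Sigma\|r_X)-\log(1-1/N)+\frac{d(d+1)}{2N}.$$
A second application of Lemma 9, as $N\to\infty$, gives (8). ∎

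## Appendix C. Proof of Theorem 3

**Part 1.** After a rotation and a scalar rescaling, $\Sigma_z$ is diagonal with first entry $1$. Take
$$\Sigma=\operatorname{diag}(\lambda s,1,\dots,1),\qquad 1/s\sim\chi^2_4,$$
where $\lambda$ is a large constant. Both rules below use the exact Wiener filter on coordinates $2,\dots,d$, so we compare only the first coordinate.

Write the first coordinates of the samples as $\sqrt\lambda\,t_i$, so that $t_i\sim\mathcal N(0,s)$ given $s$. By conjugacy,
$$\xi_m:=\mathbb E[s\mid t_1,\dots,t_m]=\frac{1+t_1^2+\dots+t_m^2}{m+2}.$$
The best linear rule on $n+2$ samples has error
$$1-\mathbb E\frac1{1+\lambda\xi_{n+2}}\ge1-\frac1\lambda\,\mathbb E\frac1{\xi_{n+2}}.\tag{11}$$

Now consider the rule on $n$ samples given by
$$D(y)=y-\lambda^{-1/2}f(y/\sqrt\lambda),\qquad f(t)=\frac{(n+5)\,t}{1+t_1^2+\dots+t_n^2+t^2}.$$
Write $y=\sqrt\lambda\,t+z$. Integration by parts in $z$ shows that its error is
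$$1-\frac1\lambda\,\mathbb E\big[(2f'-f^2)(t+z/\sqrt\lambda)\big].$$
The functions $f$ and $f'$ are continuous and uniformly bounded. So the expectation tends to $\mathbb E[(2f'-f^2)(t)]$ as $\lambda\to\infty$.

By (6), $Tf(t_{n+1},t_{n+2},t_{n+3})=1/\xi_{n+3}$. Lemma 7, applied conditionally on $s,t_1,\dots,t_n$, gives
$$\mathbb E[(2f'-f^2)(t)]=\mathbb E\Big[\frac2{\xi_{n+3}}-\frac s{\xi_{n+3}^2}\Big]=\mathbb E\frac1{\xi_{n+3}}>\mathbb E\frac1{\xi_{n+2}}.$$
The last step is strict Jensen for the martingale $(\xi_m)$. For large $\lambda$, the error of $D$ is therefore strictly below (11).

**Part 2.** Take $\Sigma=\operatorname{diag}(s,1,\dots,1)$ with $s$ uniform on $\{1,2\}$. Again only the first coordinates $t_i$ matter. Let $\xi_m=\mathbb E[s\mid t_1,\dots,t_m]$, and let $h_m$ be the conditional differential entropy of $t_{m+1}$ given $t_1,\dots,t_m$.

The posterior predictive density on $n$ samples has expected log-loss $h_n$. The best Gaussian rule on $n+1$ samples has expected log-loss $\frac12\mathbb E\log(2\pi e\,\xi_{n+1})$.

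Condition on $t_1,\dots,t_{n-1}$, and write $\mathbb E'$ for the resulting posterior expectation over $s$. The variable $\tau=(t_n^2+t_{n+1}^2)/2$ has density and survival function
$$\phi(\tau)=\mathbb E'[s^{-1}e^{-\tau/s}],\qquad\Phi(\tau)=\mathbb E'[e^{-\tau/s}].$$
The pair $(t_n,t_{n+1})$ has density $\phi(\tau)/(2\pi)$, and Bayes' formula gives $\xi_{n+1}=\Phi(\tau)/\phi(\tau)$. Since $\Phi(\tau)$ is uniform on $[0,1]$, we have $\mathbb E\log\Phi(\tau)=-1$. Therefore
$$\tfrac12\,\mathbb E\log(2\pi e\,\xi_{n+1})=-\tfrac12\,\mathbb E\log\frac{\phi(\tau)}{2\pi}=\frac{h_{n-1}+h_n}2.$$

Finally, $h_{n-1}-h_n$ is the conditional mutual information of $t_n$ and $t_{n+1}$. It is positive, because the conditional covariance of their squares is the posterior variance of $s$. So the Gaussian log-loss is strictly greater than $h_n$. ∎

## Appendix D. Proof of Theorem 5

We work in whitened coordinates with $m$ samples, where $m/d\to\kappa$, and use the notation $s_i,v_i,\alpha_i$ of Section 2. For $\beta\in\mathbb R^d$, put $\|\beta\|_d^2=d^{-1}\sum_i\beta_i^2$.

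The *cells of level $L$* are the $2^L$ equal subintervals of $[0,B]$, together with $(B,\infty)$. Let $\Pi_L$ be the orthogonal projection of $\mathbb R^d$ that averages over indices whose $s_i$ lie in the same cell. Let $\delta_L$ be the step function equal to the $F$-average of $\delta$ on each cell, and equal to $a$ on cells of zero mass. Martingale convergence gives $\delta_L\to\delta$ in $L^1(F)$.

Formula (2) controls only local averages of the $\alpha_i$, whereas we need most individual values. Ding, Li and Yang (2024) prove stronger individual estimates under regularity conditions on $F$. The following argument avoids those conditions.

**Lemma 10.** *For every $L\ge1$, writing $\delta_L(s)=(\delta_L(s_i))_{i\le d}$,*
$$\limsup_{d\to\infty}\mathbb E\|\alpha-\delta_L(s)\|_d^2\le\frac{b^2(1+B\kappa/a)}{\sqrt L}.$$

*Proof.* By (2) and boundedness, $\mathbb E\|\Pi_L\alpha-\delta_L(s)\|_d^2\to0$. It remains to bound $\alpha-\Pi_L\alpha$. The event $\|S\|\le B$ has probability tending to one, by the standard bound on the norm of a Gaussian matrix. Condition on samples in this event.

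Write $A$ and $Q=A^{-1}$ in the basis $(v_i)$. The posterior law of $A$ is its rotation-invariant prior, tilted by $\exp(-\frac m2\sum_ks_kQ_{kk})$. For $i\ne j$, let $\partial$ denote differentiation along conjugation by rotations in the $(i,j)$ plane. Then
$$\partial A_{ii}=2A_{ij},\qquad\partial A_{jj}=-2A_{ij},\qquad\partial A_{ij}=A_{jj}-A_{ii},$$
and the same formulas hold for $Q$. Invariance of the prior gives
$$\mathbb E\,\partial f=m(s_i-s_j)\,\mathbb E[fQ_{ij}]$$
for smooth $f$. Taking $f=(A_{ii}-A_{jj})A_{ij}$ yields
$$\mathbb E(\alpha_i-\alpha_j)^2\le4\,\mathbb EA_{ij}^2+mb\,|s_i-s_j|\,\mathbb E|A_{ij}Q_{ij}|.$$
Moreover, $\sum_{i,j}A_{ij}^2\le b^2d$, and Cauchy–Schwarz gives $\sum_{i,j}|A_{ij}Q_{ij}|\le bd/a$.

Fix $\gamma>0$. At level $l$, the cells with fewer than $\gamma2^{-l}d$ indices hold at most $\gamma d$ indices in total. On each remaining cell, express the variance through pairwise differences. This gives
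$$\|\alpha-\Pi_l\alpha\|_d^2\le\gamma b^2+\frac{2^l}{2\gamma d^2}\sum_{i,j:\ |s_i-s_j|\le B2^{-l}}(\alpha_i-\alpha_j)^2.$$

Sum over $l=1,\dots,L$. The left side is nonincreasing in $l$, and $\sum_l2^lt\,\mathbf 1\{t\le B2^{-l}\}\le2B$ for every $t\ge0$. Hence
$$L\,\mathbb E\|\alpha-\Pi_L\alpha\|_d^2\le L\gamma b^2+\frac{b^2\,(2^{L+2}+Bm/a)}{\gamma d}.$$
Take $\gamma=L^{-1/2}$ and let $d\to\infty$. ∎

**Limits of the two losses.** Call a data-dependent vector $\xi\in[a,b]^d$ *accurate* if
$$\lim_{L\to\infty}\limsup_{d\to\infty}\mathbb E\|\xi-\delta_L(s)\|_d^2=0.$$
For accurate $\xi$ and any Lipschitz function $\phi$ on $[a,b]^2$,
$$\mathbb E\,\frac1d\sum_i\phi(\alpha_i,\xi_i)\to\int\phi(\delta,\delta)\,dF.\tag{12}$$
To see this, use Lemma 10 and accuracy to replace both arguments by $\delta_L(s_i)$. Then let $d\to\infty$, and finally $L\to\infty$.

The whitened covariance estimate $\sum_i\xi_iv_iv_i^T$ has denoising error and KL loss
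$$\sum_i\frac{\alpha_i+\xi_i^2}{(1+\xi_i)^2}\qquad\text{and}\qquad\frac12\sum_i\Big(\frac{\alpha_i}{\xi_i}+\log\xi_i-1\Big)-\frac12\log\det\Lambda.$$
By (12), their expectations divided by $d$ converge to the two limits in Theorem 5.

Undoing the whitening leaves KL unchanged. If the estimate is orthogonally equivariant, the whitened denoising error vector has isotropic second moment under the Haar prior. Undoing the whitening then multiplies the mean squared error by $\operatorname{Tr}\Sigma_z/d$. Thus every accurate equivariant estimate attains both limits.

**Lower bounds.** The posterior of $A$ is invariant under sign changes of the $v_i$. Its mean is therefore $\sum_i\xi_iv_iv_i^T$, where $\xi_i=\mathbb E[\alpha_i\mid x_1,\dots,x_m]$. This estimate is equivariant, and it is accurate by Lemma 10 and Jensen's inequality. So the best linear and Gaussian rules have the stated limits whenever $m/d\to\kappa$. Corollary 4, with $m=n+3$ and $m=n+2$ respectively, gives the lower bounds for all rules.

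**Upper bounds.** The estimator (5) is equivariant in whitened coordinates, so it remains to show that it is accurate. Take $m=n-1$ and put $\beta_i=(v_i^T\tilde x_n)^2$. Given $A$ and the first $m$ samples, $\beta$ has mean $\alpha$. The sum of the $\beta_i$ over any $k$ indices has variance at most $2b^2k$. Hence
$$\mathbb E\|\Pi_{L_d}(\beta-\alpha)\|_d^2\le\frac{2b^2(2^{L_d}+1)}d\to0.$$
For $L\le L_d$, the projection $\Pi_{L_d}$ fixes $\delta_L(s)$, so
$$\|\Pi_{L_d}\alpha-\delta_L(s)\|_d\le\|\alpha-\delta_L(s)\|_d.$$
Clipping to $[a,b]$ cannot increase the distance to $\delta_L(s)$. By Lemma 10, $\hat\xi$ is accurate. ∎
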